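# The Exact Price of a Communication Topology in Dissipativity-Based Control of Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much robust performance a networked system can lose when its controller is confined to a given communication topology. The subsystems are strictly causal and known only through quadratic, sector-type dissipativity certificates. The physical coupling is linear and static, and sensors and actuators are local. Performance is measured by the robust performance level, which scales the subsystem gains and the network gain together. For every physical graph and every topology, we prove that the worst-case ratio to the centralized optimum is exactly $\sec(\pi/2m)$. Here $m$ is the length of the shortest physical path from an output port to an input port, alternating between the two kinds, whose ends have no link. Thus, on every undirected graph, communication over one, three and five hops loses at most 15.5%, 5.2% and 2.6%. A static controller, explicit once the centralized multipliers are known, gives this bound, and no causal nonlinear controller improves it in the worst case. For unequal local margins, we give a metric that identifies a sufficient set of links. Finally, on $N$-node physical graphs of degree $d\ge4$, a small relative loss $\varepsilon$ costs $Nd^{\Theta(1/\sqrt\varepsilon)}$ sensor-to-actuator links in the worst case, even if they may be placed anywhere.

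## I. Introduction

Microgrids, vehicle platoons and supply chains consist of many physically coupled subsystems whose controllers exchange measurements over costly links. Dissipativity theory makes their design tractable by replacing each subsystem with an energy inequality [2]. Welikala, Song, Lin and Antsaklis [1] build a hierarchy on this idea. Local controllers, obtained from models or data, establish the inequalities. A linear matrix inequality (LMI) with an $\ell_1$ penalty then selects a global controller and its topology. This leaves open the question behind the procedure: which links does robust performance require, and how much is lost without the others?

Sparsity-promoting synthesis [3], regularization for design [4] and recent dissipativity-based variants [5] explore this trade-off numerically, one plant at a time. However, they do not predict the loss from the physical graph.

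A second line of work derives locality from the spatial decay of optimal gains [6]. Shin et al. [7] prove that truncated linear-quadratic regulators approach the optimum exponentially fast in the number of hops. They assume uniform stabilizability and detectability and subexponential graph growth. Zhou and Matias [8] obtain size-independent resource bounds under polynomial growth. These are upper bounds for known models and quadratic costs, with constants that depend on the plant. Worst-case ratios have also been studied when model information, rather than communication, is limited [9].

We show that, for subsystems known through their dissipativity, the question has an exact answer. It holds on every graph and involves no constant of the plant. To our knowledge, no such result was available for this problem. Since the performance criteria differ, it neither implies nor follows from [7], [8].

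The closest mathematical work is the completion theorem of Parrott [10] and Davis, Kahan and Weinberger [11], which solves the centralized problem with a generally dense gain. We prove a sharp sparse version. Its first case, with constant $2/\sqrt3$, corresponds to the known norm of $2\times2$ triangular truncation [12].

**Contributions.** For the networks defined in Sec. II:

1. We compute the worst-case price of every topology on every physical graph, and construct a matching controller (Thm. 1).
2. We convert unequal local margins into a sufficient topology. The rule is optimal up to a constant factor in distance when neighbors have comparable margins (Thm. 2).
3. We determine the exponential order of the worst-case number of links needed for near-optimal performance (Thm. 3).
4. We apply the controller to data-driven certificates and to the DC microgrid of [1] (Cors. 1 and 2).

**Organization.** Section II gives the model and reduces performance to a matrix norm. Sections III–V prove the three theorems. Section VI gives the applications, and Section VII concludes.

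**Notations.** We write $\mathbb N_N=\{1,\dots,N\}$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, spectral and Frobenius norms, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The pseudoinverse of $X$ is $X^+$, and $P^\perp=I-P$ for an orthogonal projection $P$. For $G\subseteq\mathbb N_N^2$, the space $\mathcal S(G)$ consists of the block matrices whose $(i,j)$ block vanishes for $(i,j)\notin G$. We read $\pi/2m$ as $\pi/(2m)$.

## II. Preliminaries

### A. Two Matrix Lemmas

**Lemma 1** (Parrott [10], [11]). For a matrix $T$ and orthogonal projections $P,Q$,
$$\min_X\|T+PXQ\|=\mu(T)\triangleq\max\{\|P^\perp T\|,\|TQ^\perp\|\}.$$

The next lemma is a bounded-signal form of the optimality of linear rules in quadratic team problems [13], [14].

**Lemma 2.** Let $T$ have $n$ columns, and let $B,C$ be block diagonal. Suppose $0<\rho<\nu\le\min_{K\in\mathcal S(H)}\|T+BKC\|$ and $\eta>0$. For any Borel rules $\bar u_i=\kappa_i([C_jv_j]_{j:(i,j)\in H})$, there is a vector $v$ with
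$$|v|^2\le n\eta,\qquad |Tv+B\bar u|^2-\rho^2|v|^2\ge\eta(\nu^2-\rho^2).$$

*Proof.* The function $\operatorname{tr}(T+BKC)W(T+BKC)^\top$ is convex in $K$ and linear in $W$. By the minimax theorem, some $W\ge0$ of trace one makes it at least $\nu^2$ for all $K\in\mathcal S(H)$. Let $K_0$ minimize it for this $W$, and put $E=T+BK_0C$. The normal equations are
$$(B^\top EWC^\top)_{ij}=0,\qquad (i,j)\in H.$$

Take $v=\sqrt\eta\,W^{1/2}\xi$, with $\xi$ uniform on the sphere of radius $\sqrt n$. Then $|v|^2\le n\eta$ and $\mathbb E|v|^2=\eta$. Write $Tv+B\bar u=Ev+B\delta$, where $\delta=\bar u-K_0Cv$.

Consider the reflection of $\xi$ that negates the row space of the $i$th block row of $B^\top EW^{1/2}$. It preserves the distribution and negates $(B^\top Ev)_i$. By the normal equations it fixes the arguments of $\kappa_i$, and hence fixes $\delta_i$. So either $\mathbb E|B\delta|^2=\infty$ or $\mathbb E\langle Ev,B\delta\rangle=0$. In both cases $\mathbb E|Ev+B\delta|^2\ge\eta\nu^2$, and some realization of $v$ satisfies the claim. ∎

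### B. Dissipative Networked Systems

Node $i\in\mathbb N_N$ carries a subsystem, with its local controller already in place,
$$\Sigma_i:\quad x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t)),$$
where $f_i(0,0)=0$ and $h_i(0)=0$. It is *dissipative* with supply rate $s_i$ if some positive definite $V_i$ satisfies $V_i(x_i(t+1))-V_i(x_i(t))\le s_i(u_i(t),y_i(t))$ along all trajectories.

The node also has a disturbance $w_i$, a performance output $z_i$, a global control input $\bar u_i$ and a measurement $\bar y_i$. Any of these may be absent. Its *output port* is $v_i=(y_i,w_i)$ and its *input port* is $\zeta_i=(u_i,z_i)$. A *network on the physical graph* $G\subseteq\mathbb N_N^2$ is an interconnection
$$\zeta=Mv+B\bar u,\qquad \bar y=Cv,\qquad M\in\mathcal S(G),\tag{1}$$
with $B,C$ block diagonal. This allows control penalties and partial or noisy measurements.

**Assumption 1.** Each $s_i$ is a quadratic form in $(u_i,y_i)$ with blocks $\mathcal X_i^{11}>0$ and $\mathcal X_i^{22}<0$. The desired network supply rate $s$ is a sum of quadratic forms in $(w_i,z_i)$ with blocks $\mathcal Y_i^{22}<0$ and $\mathcal Y_i^{11}-\mathcal Y_i^{12}(\mathcal Y_i^{22})^{-1}\mathcal Y_i^{21}>0$.

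The local designs of [1] enforce the first condition, and every $L_2$-gain specification satisfies the second. Completing the square gives $s_i=|u_i'|^2-|y_i'|^2$, where
$$u_i'=(\mathcal X_i^{11})^{1/2}\big(u_i+(\mathcal X_i^{11})^{-1}\mathcal X_i^{12}y_i\big),\qquad y_i'=\big(\mathcal X_i^{21}(\mathcal X_i^{11})^{-1}\mathcal X_i^{12}-\mathcal X_i^{22}\big)^{1/2}y_i.$$
In the same way, $s=|w'|^2-|z'|^2$. These changes preserve the form (1) and add at most self-loops to $G$. From now on, all signals and $G$ refer to these coordinates, and we drop the primes.

For multipliers $p_i>0$, let $D_p$ multiply $u_i$ and $y_i$ by $\sqrt{p_i}$ and leave $w,z$ unchanged. Under $\bar u=K\bar y$, the co-design LMI of [1] expresses $\sum_ip_is_i\le s$, that is,
$$\|D_p(M+BKC)D_p^{-1}\|\le1.\tag{2}$$

### C. Topologies and Robust Performance

A *topology* is a set $H\subseteq\mathbb N_N^2$. A *link* $(i,j)\in H$ makes the current measurement of node $j$ available at node $i$. A *controller on $H$* is any family of Borel rules
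$$\bar u_i(t)=\kappa_{i,t}\big([\bar y_j(t)]_{j:(i,j)\in H},\,v(0),\dots,v(t-1)\big).$$
Access to the whole past strengthens our lower bounds. The controllers we construct are static gains and do not use it.

**Definition 1.** A controller *achieves level* $\rho>0$ if the following holds. For all subsystems dissipative with supply rates $|u_i|^2-\rho^2|y_i|^2$ and all initial states, there is $\beta$ such that, for all $w$ and $\tau$,
$$\sum_{t<\tau}|z|^2\le\beta+\rho^2\sum_{t<\tau}|w|^2,\qquad \sum_{t<\tau}|u|^2\le\beta\Big(1+\sum_{t<\tau}|w|^2\Big).\tag{3}$$
Let $\rho(H)$ be the infimum of the levels achievable on $H$, and let $\rho_c=\rho(\mathbb N_N^2)$.

Level $\rho$ thus means network gain $\rho$ for all subsystems of gain $1/\rho$. Level one corresponds to the original specification.

The next proposition shows that the test (2) computes this level. For a fixed linear controller, this is the losslessness of diagonal scalings [15], [16]. We extend it by an adaptive choice of weights in the spirit of Blackwell [17].

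**Proposition 1.** For every network and every topology $H$,
$$\rho(H)=\nu\triangleq\inf_{p>0,\;K\in\mathcal S(H)}\|D_p(M+BKC)D_p^{-1}\|.$$

*Proof.* If $\rho>\nu$, some $p,K$ give a norm at most $\rho/\sqrt{1+\alpha}$ with $\alpha>0$. Then $V=\sum_ip_iV_i$ satisfies
$$V(t+1)-V(t)+\alpha\sum_ip_i|u_i|^2+|z|^2\le\rho^2|w|^2,$$
and summation gives (3).

Now let $0<\rho<\nu$, and fix any controller on $H$. Put $\delta=\nu^2-\rho^2$ and $n=\dim v$. Choose $\eta>0$ with $\rho^2n\eta\le1/2$ and $(\rho^2n\eta)^2\le\eta\delta/4$. Write $u_0=z$ and $y_0=w$. We construct $v(t)$ recursively, together with energies
$$e_k(0)=1,\qquad e_k(t+1)=e_k(t)+|u_k(t)|^2-\rho^2|y_k(t)|^2,\qquad 0\le k\le N.$$

At time $t$, scale channel $k$ by $e_k(t)^{-1/2}$. This scaling is a multiple of some $D_p$, and the past is fixed, so Lm. 2 applies. It gives $v(t)$ for which $a_k=|u_k|^2/e_k$ and $b_k=\rho^2|y_k|^2/e_k$ have sums $a,b$ with $b\le\rho^2n\eta$ and $a\ge b+\eta\delta$. The energies stay positive, and
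$$\prod_k\frac{e_k(t+1)}{e_k(t)}\ge\prod_k(1+a_k)(1-b_k)\ge(1+a)(1-b)\ge1+\frac{\eta\delta}4.\tag{4}$$

These signals come from admissible subsystems. Give $\Sigma_i$ the state $x=(x',x'')\in\mathbb R^2$ and the storage $|x|^2$. Let $h_i(x)=y_i(t)$ if $x''=2^{-t}$ and $x'^2\ge\rho^2|y_i(t)|^2$, and let $h_i(x)=0$ otherwise. Set
$$f_i(x,u)=\Big(\sqrt{x'^2+|u|^2-\rho^2|h_i(x)|^2},\;x''/2\Big).$$
This subsystem has the required supply rate. From the initial states $(1,1)$, the closed loop reproduces the constructed signals, with $x'^2=e_i(t)$.

If (3) held, $e_0$ would be bounded. Since $\rho^2|w|^2\le e_0/2$, so would $w$. The second inequality in (3) would then give $e_i(t)=O(t)$ for every $i$, contradicting (4). ∎

For given $p$, we write
$$T=D_pMD_p^{-1},\quad B_p=D_pB,\quad C_p=CD_p^{-1},\quad P=B_pB_p^+,\quad Q=C_p^+C_p.\tag{5}$$
The projections $P,Q$ are block diagonal, and $B_p\mathcal S(H)C_p=P\mathcal S(H)Q$. By Lm. 1 and Prop. 1,
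$$\rho_c=\inf_p\mu(T).\tag{6}$$

## III. The Price of a Communication Topology

### A. Main Result

The *price* of $H$ on $G$ is the least $c\ge1$ such that $\rho(H)\le c\,\rho_c$ for all networks on $G$. It is infinite if there is no such $c$.

The *port graph* is the undirected bipartite graph that joins $\zeta_i$ to $v_j$ whenever $(i,j)\in G$. Let $\operatorname{dist}(i,j)$ be the distance between $\zeta_i$ and $v_j$ in this graph. It is odd or infinite.

**Theorem 1.** For any $G,H\subseteq\mathbb N_N^2$, let $m=\min\{\operatorname{dist}(i,j):(i,j)\notin H\}$. The price of $H$ on $G$ is
$$\sec\frac{\pi}{2m}.$$
This is read as $\infty$ for $m=1$, and as $1$ for $m=\infty$ (including the case where no link is missing).

**Remark 1.** Suppose $G$ is symmetric and contains the self-loops. Then $\operatorname{dist}(i,j)$ is the hop distance rounded up to an odd number. If some pair is $r+1$ hops apart, the $r$-hop topology has the following price.

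| Hops $r$ | 1 or 2 | 3 or 4 | 5 or 6 | 7 or 8 | large |
|---|---|---|---|---|---|
| Price | 1.1547 | 1.0515 | 1.0257 | 1.0154 | $1+\frac{\pi^2}{8r^2}+O(r^{-3})$ |

Only the shortest missing link matters. In the worst case, no number of long links can compensate for it.

### B. Distributed Global Controller Design

We build the gain as a polynomial in the coupling matrix. Unlike truncation of a dense gain, this requires no count of distant nodes.

Fix an odd $m\ge3$ and let $c=\sec(\pi/2m)$. Let $F(s)=\mathcal T_m(s/c)$, where $\mathcal T_m$ is the Chebyshev polynomial of degree $m$. Then $F$ is odd, $F(c)=1$, $F(1)=0$, and $|F|\le1$ on $[-1,1]$.

The odd polynomial $s(1-s^2)+c(c^2-1)F(s)$ therefore vanishes at $0,\pm1,\pm c$. Hence
$$f(s)\triangleq\frac{s(1-s^2)+c(c^2-1)F(s)}{c^2-s^2}=s(1-s^2)\,\phi_m(s^2)\tag{7}$$
for a polynomial $\phi_m$ of degree at most $(m-5)/2$. For example, $\phi_3=0$ and $\phi_5=4\sin^2(\pi/5)$.

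**Lemma 3** (Polynomial completion). Let $P,Q$ be orthogonal projections, $\mu(T)\le1$ and $A=P^\perp TQ^\perp$. Then
$$\big\|T-P\big[T+T\phi_m(A^\top A)A^\top T\big]Q\big\|\le\sec\frac\pi{2m}.$$

*Proof.* Split the rows by $P^\perp,P$ and the columns by $Q^\perp,Q$. The matrix in question becomes
$$\hat T=\begin{bmatrix}A&T_{12}\\T_{21}&-T_{21}\phi_m(A^\top A)A^\top T_{12}\end{bmatrix}.$$
After adding zero rows or columns, $A$ is square, with singular value decomposition $USV^\top$.

The hypothesis says that $AA^\top+T_{12}T_{12}^\top\le I$ and $A^\top A+T_{21}^\top T_{21}\le I$. So there are contractions $Y,Z$ with $T_{12}=U\sqrt{I-S^2}\,Y$ and $T_{21}=Z\sqrt{I-S^2}\,V^\top$. By (7),
$$\hat T=\begin{bmatrix}U&0\\0&Z\end{bmatrix}\begin{bmatrix}S&\sqrt{I-S^2}\\\sqrt{I-S^2}&-f(S)\end{bmatrix}\begin{bmatrix}V^\top&0\\0&Y\end{bmatrix}.$$

The outer factors are contractions. The middle factor is a direct sum of matrices
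$$\Gamma(s)=\begin{bmatrix}s&\sqrt{1-s^2}\\\sqrt{1-s^2}&-f(s)\end{bmatrix},\qquad 0\le s\le1.$$
Substituting (7) gives
$$\det(cI\mp\Gamma(s))=(c\mp s)(c\pm f(s))-(1-s^2)=\frac{c(c^2-1)(1\pm F(s))}{c\pm s}\ge0.$$
The first diagonal entries $c\mp s$ are positive. Thus $-cI\le\Gamma(s)\le cI$. ∎

**Proposition 2.** Let $m\ge3$ be odd. With the notation (5), let $A=P^\perp TQ^\perp$, and take $\lambda>0$ with $\lambda\ge\mu(T)$. The gain
$$K=-B_p^+\big[T+\lambda^{-2}\,T\phi_m(\lambda^{-2}A^\top A)A^\top T\big]C_p^+\tag{8}$$
satisfies $\|D_p(M+BKC)D_p^{-1}\|\le\lambda\sec(\pi/2m)$. Moreover, $K_{ij}=0$ whenever $\operatorname{dist}(i,j)\ge m$.

*Proof.* The norm bound is Lm. 3 for $T/\lambda$. Both $T$ and $A$ lie in $\mathcal S(G)$. The bracket in (8) is a combination of $T$ and the products $T(A^\top A)^kA^\top T$ with $2k+3\le m-2$. A nonzero $(i,j)$ block of any of them gives a walk of length at most $m-2$ from $v_j$ to $\zeta_i$. Finally, $B_p^+$ and $C_p^+$ are block diagonal. ∎

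**Remark 2.** The control $K\bar y$ can be evaluated in $m-2$ rounds of messages between physical neighbors, one for each multiplication by $T$, $A$ or $A^\top$. Only $p$ and $\lambda$ come from a global computation.

### C. Worst-Case Networks

Let $m\ge3$ be odd, and let $\ell_1,\dots,\ell_m>0$ have sum $\pi/2$. Put $a_k=\cot\ell_k$, $a_0=a_{m+1}=0$, and $\sigma_k=a_k+a_{k+1}$ for $0\le k\le m$.

Define a matrix $J$ with columns $0,2,\dots,m-1$ and rows $1,3,\dots,m$. Its entry joining $k-1$ and $k$ is $a_k/\sqrt{\sigma_{k-1}\sigma_k}$, and its other entries are zero. Obtain $J^\sharp$ by multiplying that entry by $\sec\ell_k$, for each $k$.

**Lemma 4.** We have $\|J\|=1$, with left and right singular vectors proportional to $[\sqrt{\sigma_k}]$. Deleting either row $m$ or column $0$ from $J^\sharp$ leaves a matrix of norm one.

*Proof.* The norm of a nonnegative matrix is the Perron eigenvalue of its symmetric dilation, so it suffices to find positive eigenvectors. The dilation of $J$ fixes $[\sqrt{\sigma_k}]_{k=0}^m$.

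Let $\varphi_k=\ell_1+\dots+\ell_k$. The addition formulas give
$$\frac{\cos\varphi_{k-1}}{\sin\ell_k}+\frac{\cos\varphi_{k+1}}{\sin\ell_{k+1}}=\sigma_k\cos\varphi_k,\qquad 0\le k<m,$$
with the first term omitted for $k=0$. Since $\cos\varphi_m=0$, the dilation of $J^\sharp$ without vertex $m$ fixes the positive vector $[\sqrt{\sigma_k}\cos\varphi_k]_{k<m}$. Reversing the path handles vertex $0$. ∎

*Proof of Theorem 1.* For finite $m\ge3$, the gain (8) lies in $\mathcal S(H)$. Let $\lambda\downarrow\mu(T)$ and take the infimum over $p$. By Prop. 1 and (6), $\rho(H)\le\sec(\pi/2m)\rho_c$. For $m=\infty$, this argument applies with every odd integer, so the price is one.

For the lower bound, take $(i,j)\notin H$ with $\operatorname{dist}(i,j)=m<\infty$. If $m=1$, the network $z_i=w_j+\bar u_i$, $\bar y_j=w_j$ has $\rho(H)=1$ and $\rho_c=0$.

If $m\ge3$, number a shortest path from $v_j$ to $\zeta_i$ as $0,\dots,m$. Place a scalar disturbance at each even vertex and a scalar performance output at each odd vertex. With all $\ell_k=\pi/2m$, set
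$$z=Jw+\mathbf e_m\bar u_i,\qquad \bar y_j=w_j,\tag{9}$$
where $\mathbf e_m$ selects row $m$. All other entries of $M,B,C$ are zero, so $D_p$ has no effect.

Every $K\in\mathcal S(H)$ has $BKC=0$. Hence $\rho(H)=\|J\|=1$ by Prop. 1. Since $J=\cos(\pi/2m)J^\sharp$, Lm. 4 and (6) give $\rho_c=\cos(\pi/2m)$. ∎

**Remark 3.** The same loss can occur in the stability margin alone. Couple $m+1$ scalar subsystems on a line by $u=\hat Jy$, where $\hat J$ is the symmetric dilation of $J$ in (9). Give the two end nodes a sensor and an actuator each. End-to-end links achieve norm $\cos(\pi/2m)$.

Without them, $BKC$ is diagonal. Conjugating by $\operatorname{diag}((-1)^k)$ and negating shows that $K$ and $-K$ give the same scaled norm. By convexity, that norm is at least $\|D_p\hat JD_p^{-1}\|\ge1$.

**Remark 4.** Theorem 1 has no analogue for the nominal gain of exactly known subsystems. Let a measured disturbance and a distant control input pass through two delay lines of equal length and then add. One link cancels the disturbance exactly. Without it, the gain is at least one, however long the lines are. A design based on dissipativity cannot use this cancellation.

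## IV. Hierarchical Design with Unequal Margins

In the hierarchy of [1], some local controllers may deliver more dissipativity than others. We now show how each node can exchange its own surplus for links.

Let $\varepsilon_i\ge0$ and $R=\operatorname{diag}([(1+\varepsilon_i)I]_{i\in\mathbb N_N})$. A network has *centralized margins* $[\varepsilon_i]$ if some $p$ and some unstructured $K_c$ satisfy
$$\|R^{1/2}D_p(M+BK_cC)D_p^{-1}R^{1/2}\|\le1.\tag{10}$$
That is, (2) would still hold if both ports of each node $i$ were amplified by $\sqrt{1+\varepsilon_i}$.

Give the edge $(i,j)$ of the port graph the length $\min\{\sqrt{\varepsilon_i},\sqrt{\varepsilon_j}\}$, and let $\operatorname{dist}_-(i,j)$ be the resulting distance between $\zeta_i$ and $v_j$. Define $\operatorname{dist}_+$ in the same way with the maximum.

**Theorem 2.** Fix $G$, $H$ and $[\varepsilon_i]$.

(a) Suppose $H$ contains $G$ and all pairs with $\operatorname{dist}_-(i,j)<\pi$. Then every network on $G$ satisfying (10) admits $K\in\mathcal S(H)$ satisfying (2), with the same $p$.

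(b) Suppose $H$ omits a pair in $G$, or a pair with $\operatorname{dist}_+(i,j)<\pi/\sqrt8$. Then some network on $G$ satisfies (10) and has $\rho(H)>1$.

The metric is analogous to Agmon's [18], and the proof borrows the sine–cosine partition of IMS localization [19]. Since every node may have both a sensor and an actuator, we cannot partition the graph itself. We instead partition the row space of a dual certificate, separately at each port.

*Proof of (a).* Take $P,Q$ from (5), and redefine $T=R^{1/2}D_pMD_p^{-1}R^{1/2}$. The matrix $R$ commutes with $P$ and $Q$, so (10) gives $\mu(T)\le1$. Put $T_0=T-PTQ\in\mathcal S(G)$. Then $\mu(T_0)\le1$, and $\|T_0\|\le2/\sqrt3$ by Lm. 3 with $m=3$. Since $G\subseteq H$, it suffices to prove that
$$\tau\triangleq\min_{X\in\mathcal S(H)}\|R^{-1/2}(T_0+PXQ)R^{-1/2}\|\le1.$$

*Step 1: a dual certificate.* Assume $\tau>0$. By duality, this distance to a subspace is attained by a functional of nuclear norm one that annihilates the subspace. Factor it as $(R^{1/2}Z)(R^{1/2}V)^\top$, with both factors of Frobenius norm one. Let $Z_i,V_i$ be the block rows, each with $n$ columns, and put $b_i=\|Z_i\|_F^2+\|V_i\|_F^2$. Then
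$$\tau=\langle Z,T_0V\rangle,\qquad \sum_i(1+\varepsilon_i)b_i=2,\qquad (P_iZ_i)(Q_jV_j)^\top=0\ \text{ for }(i,j)\in H.\tag{11}$$

*Step 2: a filtration at each port.* Put $\theta_i=\sqrt{\varepsilon_i}/2$, and use the edge lengths $\min\{\theta_i,\theta_j\}$. For a port $a$ and $0\le t<\pi/2$, let $E_a(t)\subseteq\mathbb R^n$ be spanned by the rows of all $Q_jV_j$ with $v_j$ at distance at most $t$ from $a$. Set $E_a(t)=\mathbb R^n$ for $t\ge\pi/2$, and $E_a(t)=\{0\}$ for $t<0$.

Let $\Pi_a(t)$ project onto the orthogonal complement of $E_a(t^-)$ in $E_a(t)$. For fixed $a$, finitely many of these projections are nonzero. They are mutually orthogonal and sum to $I$.

Ports $a,a'$ joined by an edge of length $\ell$ satisfy $E_a(t)\subseteq E_{a'}(t+\ell)$. Therefore
$$\Pi_{\zeta_i}(t)\Pi_{v_j}(s)=0\quad\text{if }(i,j)\in G\text{ and }|t-s|>\min\{\theta_i,\theta_j\}.\tag{12}$$
By (11), the hypothesis on $H$ and the definition of $E_a$,
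$$P_iZ_i\Pi_{\zeta_i}(t)=0\ \ (t<\pi/2),\qquad Q_jV_j\Pi_{v_j}(s)=0\ \ (s>0).\tag{13}$$

For a scalar function $g$, let $Z[g]$ have block rows $\sum_tg(t)Z_i\Pi_{\zeta_i}(t)$. Define $V[g]$ likewise, using $\Pi_{v_j}$. For an even function $k$, put
$$\Phi(k)=\sum_{(i,j)\in G}\sum_{t,s}k(t-s)\big\langle Z_i\Pi_{\zeta_i}(t),\,(T_0)_{ij}V_j\Pi_{v_j}(s)\big\rangle.$$
Then $\tau=\Phi(1)=\Phi(\cos)+\Phi(1-\cos)$.

*Step 3: the main term.* With $c_\omega(t)=\cos\omega t$ and $s_\omega(t)=\sin\omega t$,
$$\Phi(c_\omega)=\langle Z[c_\omega],T_0V[c_\omega]\rangle+\langle Z[s_\omega],T_0V[s_\omega]\rangle.\tag{14}$$
The squared Frobenius norms of these four matrices sum to $\sum_ib_i$. Hence, for every $\omega$,
$$|\Phi(c_\omega)|\le\tfrac12\|T_0\|\sum_ib_i\le\tfrac1{\sqrt3}\sum_ib_i.\tag{15}$$
This bound does not use (11), so it also holds after any block rows of $Z,V$ are set to zero.

For $\omega=1$, (13) gives $PZ[c_1]=0$ and $QV[s_1]=0$. The two terms in (14) then involve only $P^\perp T_0$ and $T_0Q^\perp$, which are contractions. Thus $\Phi(\cos)\le\frac12\sum_ib_i$.

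*Step 4: the error term.* Say that $k$ has *mass at most* $\alpha$ if $k=\int c_\omega\,d\nu(\omega)$ for a signed measure $\nu$ of total variation at most $\alpha$. Such bounds multiply under products. We use two functions.

- The function $h(x)=2(1-\cos x)/x^2=\int_{-1}^1(1-|\omega|)\cos\omega x\,d\omega$ has mass at most one.
- The function $\psi=1-\mathbf 1_{[-3/2,3/2]}*\mathbf 1_{[-1/2,1/2]}$ has mass at most $1+\sqrt3$, by Plancherel and Cauchy–Schwarz.

The function $\psi$ equals $0$ on $[0,1]$, $x-1$ on $[1,2]$, and $1$ beyond. So $\int_1^\infty\psi(x)x^{-3}dx=1/4$, and
$$1-\cos x=\int_0^\infty2\sigma\,k_\sigma(x)\,d\sigma,\qquad k_\sigma(x)\triangleq h(x)\psi(x/\sigma).$$

Since $k_\sigma$ vanishes on $[-\sigma,\sigma]$, (12) shows that $\Phi(k_\sigma)$ is unchanged when $Z_i,V_i$ are set to zero for all $i$ with $\theta_i\le\sigma$. By (15),
$$|\Phi(k_\sigma)|\le\frac{1+\sqrt3}{\sqrt3}\sum_{i:\theta_i>\sigma}b_i\le2\sum_{i:\theta_i>\sigma}b_i.$$
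Integrating gives $|\Phi(1-\cos)|\le2\sum_i\theta_i^2b_i=\frac12\sum_i\varepsilon_ib_i$. With Step 3 and (11), we obtain $\tau\le1$. ∎

*Proof of (b).* If the omitted pair lies in $G$, use $z_i=2w_j+\bar u_i$ and $\bar y_j=w_j$.

Otherwise, take a simple path attaining $\operatorname{dist}_+(i,j)$. It has an odd number $m\ge3$ of edges. Let $r_k$ be one plus the margin at its $k$th vertex. For $\lambda\ge1$, define $\ell_k\in[0,\pi/2)$ by $\sec\ell_k=\lambda\sqrt{r_{k-1}r_k}$.

Since $\sec\ell\ge1+\ell^2/2$, at $\lambda=1$ we have $\sum_k\ell_k\le\sqrt2\operatorname{dist}_+(i,j)<\pi/2$. So some $\lambda>1$ makes this sum equal to $\pi/2$. Use the network (9) with these angles and with $\lambda J$ in place of $J$. Then $R^{1/2}\lambda JR^{1/2}=J^\sharp$, and Lms. 1 and 4 give (10). On the other hand, $\rho(H)=\lambda>1$. ∎

## V. The Number of Communication Links

Theorem 1 concerns a topology chosen from the physical graph alone. One might hope that a topology tailored to the network, with well-placed long links, needs only polynomially many links per node in $1/\varepsilon$. We show that this is false. Hadamard matrices enter as they do in lower bounds for matrix sparsification [20].

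For $\varepsilon>0$, let $m$ be the least odd integer $m\ge3$ with $\sec(\pi/2m)\le1+\varepsilon$. Then $m=\pi/\sqrt{8\varepsilon}+O(1)$. The *degree* of a network is the maximum degree of its port graph.

**Theorem 3.**

(a) Every network of degree at most $d$ has a topology with $\rho(H)\le(1+\varepsilon)\rho_c$ and $|H|\le Nd^{m-2}$.

(b) Let $d\ge4$ be a power of two, and let $m\ge7$. There are arbitrarily large networks with scalar signals and degree at most $d$ for which $\rho(H)\le(1+\varepsilon)\rho_c$ implies
$$|H|\ge N\,\frac{(d/2)^{m-4}}{m^5}.$$

*Proof.* For (a), link all pairs with $\operatorname{dist}(i,j)\le m-2$ and apply Thm. 1. Each such pair is joined by a walk of length exactly $m-2$, so there are at most $Nd^{m-2}$ of them.

For (b), put $L=m-4$, $q=d/2$ and $n=q^L$. Let $W$ be the symmetric orthogonal $q\times q$ Sylvester–Hadamard matrix, and let $O_k=W^{\otimes k}\otimes I_q^{\otimes(L-k)}$. Take $J$ from Lm. 4 with $L$ equal angles. Define the map from $w$ to $z$ by
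$$M=\operatorname{diag}([O_k]_{k\text{ odd}})\,(J\otimes I_n)\,\operatorname{diag}([O_k]_{k\text{ even}})^\top.$$
For adjacent $k,l$, the matrix $O_kO_l^\top$ acts on one tensor factor only. So $M$ has at most $2q=d$ nonzero entries in each row and column.

Give each of $N=n(L+1)/2$ nodes one row and one column. Measure the $n$ disturbances of layer $0$, and actuate the $n$ outputs of layer $L$. By Lm. 4 and (6), $\rho_c=\cos(\pi/2L)$. Minimality of $m$ gives $1+\varepsilon<\sec\frac\pi{2L+4}$, and therefore
$$\delta\triangleq1-(1+\varepsilon)\rho_c\ge\cos\frac\pi{2L+4}-\cos\frac\pi{2L}\ge\frac\pi{L(L+2)^2}.$$
The last step uses the mean value theorem and $\sin x\ge2x/\pi$.

Suppose $\rho(H)\le1-\delta$. By Prop. 1, some $n\times n$ gain $K$ with at most $|H|$ nonzero entries has $\|M+BKC\|\le1-\delta$. Since $K$ is a submatrix of $M+BKC$, we have $\|K\|_F\le\sqrt n$.

The unit singular vectors of $J$ have end entries $1/\sqrt L$. Undo the orthogonal factors in $M+BKC$, and compress by these vectors tensored with $I_n$. This gives $\|I+O_L^\top K/L\|\le1-\delta$. The entries of $O_L$ are $\pm n^{-1/2}$, so taking traces yields
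$$nL\delta\le|\operatorname{tr}O_L^\top K|\le n^{-1/2}\sqrt{|H|}\,\|K\|_F\le\sqrt{|H|}.$$
Hence $|H|\ge n^2/m^4\ge Nn/m^5$. For larger networks, take disjoint copies and apply this argument to each diagonal block. ∎

**Remark 5.** Rounding $d$ down to a power of two shows that the worst-case count is $Nd^{\Theta(1/\sqrt\varepsilon)}$ as $\varepsilon\to0$, for every $d\ge4$. The constant in the exponent tends to $\pi/\sqrt8$ as $d$ grows.

For a single copy with $d=4$, the proof gives $|H|\ge N^2/m^6$ and $m\le\log_2N+4$. So, on a network of degree four, a relative loss of order $1/\log^2N$ can require all $N^2$ links up to a polylogarithmic factor.

## VI. Application to Data-Driven Design and DC Microgrids

### A. Data-Driven Global Co-Design

Let $G$ contain the self-loops, and consider
$$x_i^+=\Theta_i\xi_i+F_iw_i,\qquad \xi_i=([x_j]_{j:(i,j)\in G},\bar u_i),$$
with $F_i$ known and $\Theta_i$ unknown. Let $z_i$ be a known linear function of $(x_i,w_i,\bar u_i)$, and let $\bar y_i$ be a known linear function of $(x_i,w_i)$.

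Full-rank data with a quadratic disturbance bound, as in [1], confine $\Theta_i$ to a computable set $\{\hat\Theta_i+L_i\Delta_iR_i:\|\Delta_i\|\le1\}$ [21]. Put $q_i=\Delta_iR_i\xi_i$, so that $x_i^+=\hat\Theta_i\xi_i+L_iq_i+F_iw_i$.

A gain $K$ is *certified at level* $\rho$ by $S_i>0$, $\lambda_i>0$ and $\gamma>0$ if, for all $x,q,w$,
$$\sum_i\big(x_i^{+\top}S_ix_i^++\lambda_i|R_i\xi_i|^2+|z_i|^2\big)\le\rho^2\sum_i\big(x_i^\top S_ix_i+\lambda_i|q_i|^2+\gamma^2|w_i|^2\big).$$
Since $|q_i|\le|R_i\xi_i|$, level $\rho\le1$ guarantees $L_2$-gain at most $\gamma$ for every model consistent with the data.

**Corollary 1.** Let $m\ge3$ be odd and $\rho>0$. If an unstructured gain is certified at level $\rho$, then an explicit gain supported on $\operatorname{dist}(i,j)\le m-2$ is certified at level $\rho\sec(\pi/2m)$ by the same $S_i,\lambda_i,\gamma$.

*Proof.* The variables $v_i=(S_i^{1/2}x_i,\sqrt{\lambda_i}\,q_i,\gamma w_i)$ and $\zeta_i=(S_i^{1/2}x_i^+,\sqrt{\lambda_i}\,R_i\xi_i,z_i)$ obey (1). The certificate reads $\|M+BKC\|\le\rho$. Apply Prop. 2 with $D_p=I$ and $\lambda=\rho$. ∎

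### B. DC Microgrid Control

**Corollary 2.** Suppose $G$ contains the self-loops, $\bar y_i=y_i$, and each $w_i$ enters only node $i$. For every $p$, the minimum of the norm in (2) over all $K$ is attained in $\mathcal S(G)$. In particular, $\rho(G)=\rho_c$.

*Proof.* Here $Q^\perp$ projects onto the disturbances, so $TQ^\perp$ and $A$ are block diagonal. Hence $T\phi_m(\lambda^{-2}A^\top A)A^\top$ is block diagonal, and (8) lies in $\mathcal S(G)$ for every $m$. Let $m\to\infty$ and $\lambda\downarrow\mu(T)$. The infimum over $\mathcal S(G)$ is then $\mu(T)$. It is attained because it is a distance to a subspace. ∎

The microgrid error model in [1, Sec. V] has this form, with $G$ given by the power lines and the self-loops. So, for an $L_2$-gain specification, its model-based co-design LMI is feasible if and only if it is feasible with communication only along the lines. If the generators have partial or noisy local measurements, Thm. 1 still applies. Communication along the lines then loses at most 15.5% in level, and three hops lose at most 5.2%.

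## VII. Conclusion

For statically coupled subsystems known through sector-type dissipativity, with local sensors and actuators, the worst-case price of a topology is $\sec(\pi/2m)$, where $m$ measures its shortest missing link. Local margins act as lengths that determine a sufficient communication range. On bounded-degree graphs, the worst-case number of links per node is exponential in $1/\sqrt\varepsilon$.

We have not determined the sharp threshold for unequal margins. Frequency-dependent supply rates also remain open, because they add a causality constraint to the completion problem.
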